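# The value of feedback in a class of controlled one-species jump processes: stretched exponential rates and Diophantine approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction system with large copy number $N$ can be controlled almost optimally without being observed, by applying the optimal open loop policy of its limiting ODE. This raises the question of how much is gained by observing it. The gain $\Delta_N$ is the difference between the optimal open loop cost and the optimal feedback cost.

We determine $\Delta_N$ on the logarithmic scale for one-species processes with two controls, proportional drifts of opposite sign, equally spaced control stages and a unimodal discounted cost. The answer depends on the arithmetic of the ratio of the drifts. If the ratio is rational and the ODE has a unique optimal policy, then $\log(1/\Delta_N)\sim c\sqrt N$ with an explicit $c>0$. If the ratio is irrational with irrationality exponent $\mu$, then for almost every initial state $\log\log(1/\Delta_N)/\log N$ has lower limit $1/4$ and upper limit $1/2-1/(2\mu)$. For almost every ratio and initial state, $N^{-1/4}\log(1/\Delta_N)$ does not converge, but has a limiting distribution in logarithmic density, described by a random planar lattice.

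## 1 Introduction

Populations of molecules, cells or individuals are commonly described by Markov jump processes. When the system size $N$ is large, Kurtz's theorem [13] allows one to replace the process by an ordinary differential equation (ODE). This is particularly attractive in optimal control. An ODE can be steered by an *open loop* policy, which is fixed in advance, whereas an optimal policy for the jump process uses *feedback* and hence requires measurements.

Zhang, Hartmann and von Kleist [18] justified this replacement for controls that are switched at fixed stages. For density dependent processes on a finite time-horizon, they showed that the optimal policy of the ODE loses at most $O(N^{-1/2})$ against feedback. For discounted cost on an infinite time-horizon, they proved asymptotic optimality without stating a rate. Their first numerical example is a birth-death process that is kept near a target density by switching between growth and decline. They consider two control sets, whose net rates are in the ratios $2:1$ and $1:1$.

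In this article we ask what feedback is worth in this example on an infinite time-horizon, and whether the ratio of the rates matters. One might expect the gain $\Delta_N$ to be exponentially small in $N$ when the optimal policy of the ODE is unique. This is false, for the following reason. In a suitable coordinate, the optimally controlled ODE is a circle rotation. A measurement at stage $j$ is useful when the accumulated noise, of size $\sqrt{j/N}$, has carried the state across the switching threshold. If the ODE passes the threshold at distance $d_j$, in units of the noise, then this event has discounted probability about $\exp(-\beta j-Nd_j^2/2j)$. For a rational rotation, $d_j$ stays away from zero and the best exponent is of order $N^{1/2}$. For a typical irrational rotation, $d_j$ is occasionally of order $1/j$ and the best exponent is of order $N^{1/4}$.

We make this precise for one-species processes with two controls whose drifts are proportional and of opposite sign, and for unimodal costs (Assumptions 1 and 2). There are two main results. Firstly, if the initial state is not the threshold itself, then up to constant factors
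$$\Delta_N=N^{-1/2}e^{-(1+o(1))I_N},\qquad I_N=\min_{j\ge1}\Big(\beta j+\frac{Nd_j^2}{2j}\Big)$$
(Theorem 3.4). The lower bound holds against all open loop policies, including those tuned to $N$. Secondly, we evaluate $I_N$ in terms of the rotation number (Theorems 4.2 and 4.3). In particular, $\Delta_N=\exp(-N^{1/4+o(1)})$ for almost every rotation number and initial state. For any irrational rotation number and almost every initial state, the sequence $\Delta_N$ determines the irrationality exponent.

### Related work

The closest work is [18], whose framework we use. Limits of large Markov decision processes are also studied in [7, 1], and polynomial rates for discounted mean field problems are obtained in [15]. For diffusions with small noise and continuous controls, expansions of the optimal cost in powers of the noise go back to Fleming [6]. For restless bandits, Gast, Gaujal and Yan [8] show that feedback policies built from the limit problem lose $O(N^{-1/2})$ on a finite horizon, and exponentially little under a non-degeneracy condition. We are not aware of earlier control problems in which the value of feedback has been shown to depend on Diophantine properties of the rates.

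Several ingredients have known origins. Codings of rotations occur as optimal controls in the work of Hajek [9] and of Dance and Silander [4]. Our proof that a threshold policy is optimal rests on Ibragimov's observation [10] that log-concave kernels preserve unimodality. The probability estimates use the standard exponential change of measure [2, 17]. Rare events for noisy rotations are studied from the viewpoint of extreme values in [5]. The continued fraction argument in Theorem 4.2 is an instance of the transference principle of Bugeaud and Laurent [3]. The passage from inhomogeneous approximation to affine lattices follows Kleinbock [11]; see Marklof [14] for related limit laws.

### Outline

Section 2 contains the setup and the assumptions. In Section 3 we solve the limiting control problem and prove the formula for $\Delta_N$. Its arithmetic consequences are derived in Section 4 and applied to the birth-death example in Section 5. A technical lemma is proved in Appendix A.

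## 2 Mathematical setup

We describe the control problem, state the assumptions, and give two models that satisfy them.

### 2.1 Controlled Markov jump processes

**Jump rates.** Let $\mathbb S\subseteq\mathbb R$ be a closed interval and $\mathbb X_N=\mathbb S\cap N^{-1}\mathbb Z$. The control set is $\{+,-\}$, which we identify with $\{1,-1\}$. Under the control $\nu$, the density process $z^N(t)\in\mathbb X_N$ jumps from $z$ to $z+l/N$ at rate $N\eta^\nu(z,l)$, where $l$ ranges over a finite set of integers. We assume that the process does not explode. Its drift is
$$F^\nu(z)=\sum_l l\,\eta^\nu(z,l).$$

**Controls.** A control $\nu_j$ is selected at each stage $j=0,1,\dots$ and acts during $[j,j+1)$. Any other constant stage length reduces to this one by rescaling time. We write $\nu(t)=\nu_{\lfloor t\rfloor}$. The set $\mathcal U_o$ of open loop policies consists of the deterministic sequences $(\nu_j)$. In a feedback policy, $\nu_j$ may depend on $z^N(j)$.

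**Cost functional.** Fix $\beta>0$, $\lambda=e^{-\beta}$ and $\phi:\mathbb S\to[0,\infty)$. As in [18, Section 3.3], the cost of a policy $u$ is
$$J_N(z,u)=\mathbf E^u_z\int_0^\infty\lambda^{\lfloor t\rfloor}\phi(z^N(t))\,dt .$$
Let $U_N(z)$ be its infimum over feedback policies. The Bellman equation [16] reads $U_N=\min_\nu Q_N(\cdot,\nu)$, where
$$Q_N(z,\nu)=\mathbf E_z^\nu\Big[\int_0^1\phi(z^N(t))\,dt+\lambda U_N(z^N(1))\Big].$$
The loss from selecting $\nu$ in the state $z$ is $A_N(z,\nu)=Q_N(z,\nu)-U_N(z)\ge0$.

### 2.2 Limiting process and underlying assumptions

Let $\Omega\subseteq\mathbb S$ be an open interval. The following assumptions are in force throughout.

**Assumption 1.** The functions $\eta^\nu(\cdot,l)$ are $C^2$ on $\Omega$. There are $\rho\in(0,1)$ and a function $f>0$ such that, on $\Omega$,
$$F^\nu=v_\nu f,\qquad v_+=\rho,\quad v_-=\rho-1 .$$
A primitive $\Phi$ of $1/f$ maps $\Omega$ onto $\mathbb R$.

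**Assumption 2.** On $\Omega$, the function $\phi$ is locally Lipschitz, strictly decreasing to the left of some $z^*\in\Omega$, and strictly increasing to its right. Moreover, either $\phi$ is bounded on $\mathbb S$, or the process is the linear birth-death process of Subsection 2.3 and $\phi(z)\le C(1+z)$.

**Limiting control value.** In the coordinate $y=\Phi(z)$ the limiting ODE is $\dot y=v_{\nu(t)}$. Put
$$\chi=\phi\circ\Phi^{-1},\qquad g_\nu(y)=\int_0^1\chi(y+v_\nu s)\,ds .$$
Let $\widetilde U(y)$ be the infimum over $\mathcal U_o$ of the discounted cost of the ODE, and define
$$Q(y,\nu)=g_\nu(y)+\lambda\widetilde U(y+v_\nu),\qquad A=Q-\widetilde U,\qquad H=Q(\cdot,+)-Q(\cdot,-).$$
The control sequences $(+,-)$ and $(-,+)$ lead to the same point. Their costs differ by
$$D(y)=g_+(y)+\lambda g_-(y+v_+)-g_-(y)-\lambda g_+(y+v_-).\tag{2.1}$$
By Lemma A.1, $D$ has exactly one zero. We choose the additive constant in $\Phi$ so that this zero is $y=0$.

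**Value of feedback.** Fix $z_0\in\Omega$, put $y_0=\Phi(z_0)$, and let $z_N\in\mathbb X_N$ satisfy $|z_N-z_0|\le1/N$. The object of this paper is
$$\Delta_N=\inf_{u\in\mathcal U_o}J_N(z_N,u)-U_N(z_N).$$
Below, $N$ is always sufficiently large. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $N$ or on the stage.

### 2.3 Applications

**Linear birth-death process.** Let $\mathbb S=[0,\infty)$, $\Omega=(0,\infty)$, $\eta^\nu(z,1)=\kappa_b^\nu z$ and $\eta^\nu(z,-1)=\kappa_d^\nu z$. Suppose that the net rates $\kappa^\nu=\kappa_b^\nu-\kappa_d^\nu$ satisfy $\kappa^+>0>\kappa^-$, and put $\bar\kappa=\kappa^+-\kappa^-$. Then Assumption 1 holds with $f(z)=\bar\kappa z$ and $\rho=\kappa^+/\bar\kappa$.

**Two competing types.** Consider the reactions $S_1+S_2\to2S_1$ and $S_1+S_2\to2S_2$ in a population of fixed size $N$, and let $z$ be the fraction of $S_1$. This is a Moran model with selection. If each of two treatments favours a different type, Assumption 1 holds on $\Omega=(0,1)$ with $f$ a multiple of $z(1-z)$.

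## 3 Asymptotic analysis of the value of feedback

We proceed in four steps. We first solve the limiting problem. We then show that, on compact sets, the jump process has the same optimal decisions outside a distance $O(N^{-1/2})$ from the threshold. Next we estimate the probability of crossing the threshold at a late stage. Finally we combine these facts in Theorem 3.4.

### 3.1 Optimal control of the limiting ODE

**Proposition 3.1.** *The rule $\pi(y)=+$ for $y<0$ and $\pi(y)=-$ for $y\ge0$ is optimal for the ODE, and $\widetilde U$ is locally Lipschitz. Moreover $A(y,\nu)=(\nu H(y))^+$, $H(0)=0$, and for each $R$ there are $c,C$ with*
$$c\le H(y)/y\le C,\qquad 0<|y|\le R.\tag{3.1}$$

*Proof.* Let $V$ be the cost of $\pi$, and for the moment define $Q$ and $H$ with $V$ in place of $\widetilde U$. Then $V(y)=Q(y,\pi(y))$. Both $Q(y+v_+,-)$ and $Q(y+v_-,+)$ contain the term $\lambda V(y+v_++v_-)$, so
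$$\begin{aligned}H(y)&=D(y)+\lambda\,[V-Q(\cdot,-)](y+v_+)-\lambda\,[V-Q(\cdot,+)](y+v_-)\\&=D(y)+\lambda H(y+v_+)\mathbf 1_{\{y+v_+<0\}}+\lambda H(y+v_-)\mathbf 1_{\{y+v_-\ge0\}}.\end{aligned}$$
This recursion stays on one side of $0$ and ends after finitely many steps. Hence $H\ge D\ge0$ on $[0,\infty)$ and $H\le D<0$ on $(-\infty,0)$. Also, $H$ is locally bounded and equals $D$ near $0$. Since $D'(0)>0$ by Lemma A.1, this gives (3.1) and $V=\min_\nu Q(\cdot,\nu)$.

If $\phi$ is bounded, then $V$ is a bounded solution of the Bellman equation, so $V=\widetilde U$. Otherwise we use a truncation. Replace $\phi$ by $\vartheta\circ\phi$, where $\vartheta$ is bounded, Lipschitz and strictly increasing, with $\vartheta(x)\le x$ and with equality on a long interval $[0,M]$. For $R\ge1$, trajectories of $\pi$ starting in $[-R,R]$ stay there. So for large $M$ the truncation changes neither the zero of $D$ nor $V$ on $[-R,R]$. It can only lower $\widetilde U$, and therefore $\widetilde U\ge V$ for the original cost as well.

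Finally, let $y,y'\in[-R,R]$. Starting from $y'$ with the controls that are optimal for $y$ gives $\widetilde U(y')\le\widetilde U(y)+C|y-y'|$. ∎

Let $u^*=(\nu_j^*)$ be the open loop policy generated by $\pi$ from $y_0$. Let $\tilde y(t)$ be its trajectory, and put $y_j=\tilde y(j)$. By (3.1), $u^*$ is the unique optimal policy of the ODE if and only if $y_j\ne0$ for all $j\ge0$. We have
$$\nu_j^*y_j=-|y_j|,\qquad y_j\equiv y_0+j\rho\pmod 1 .$$
After finitely many stages, $y_j$ enters $[\rho-1,\rho)$ and remains there. From then on it is an orbit of the rotation by $\rho$. Both controls recur with bounded gaps.

### 3.2 Approximation of the value functions

Call $u\in\mathcal U_o$ *$R$-bounded* if $|\int_s^tv_{\nu(s')}ds'|\le R$ for all $s\le t$. If the process follows such a policy from a state $z$ at time $s$, with $|\Phi(z)|\le R$, then $\mathbf E\phi(z^N(t))\le C_R$ for all $t\ge s$. This is trivial for bounded $\phi$. For the linear birth-death process it holds because the mean solves the ODE. The strong Markov property now gives
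$$\mathbf E\int_\tau^\infty\lambda^{\lfloor t\rfloor}\phi(z^N(t))\,dt\le C\,\mathbf E\lambda^\tau\tag{3.2}$$
for every stopping time $\tau$ such that $|\Phi(z^N(\tau))|\le R$ on $\{\tau<\infty\}$. In both cases $U_N$ and $Q_N$ are finite.

**Lemma 3.2.** *For every $R\ge1$ there are $C,L$ such that, whenever $z\in\mathbb X_N\cap\Omega$ and $y=\Phi(z)\in[-R,R]$,*
$$|Q_N(z,\nu)-Q(y,\nu)|\le CN^{-1/2},\tag{3.3}$$
$$N^{-1/2}\mathbf 1_{\{\nu y\ge LN^{-1/2}\}}\le A_N(z,\nu)\le C\,(\nu y+LN^{-1/2})^+.\tag{3.4}$$

*Proof.* We start with the upper bound on $Q_N$. Apply $\nu$, followed by the optimal open loop policy of the ODE from $y+v_\nu$. This policy is $(2R+2)$-bounded. Let $\xi(t)$ be the difference between $\Phi(z^N(t))$ and the corresponding ODE trajectory, and let $\tau$ be the first time that $|\xi|\ge1$. By Taylor's formula, up to time $\tau$ the process $\xi$ has drift $O(1/N)$, and it makes jumps of size $O(1/N)$ at rate $O(N)$. Hence
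$$\mathbf P(\tau\le t)\le\mathbf E\,\xi(t\wedge\tau)^2\le C(t+t^2)/N.\tag{3.5}$$
In particular $\mathbf E\lambda^\tau\le C/N$. Using the Lipschitz property of $\chi$ before $\tau$ and (3.2) after $\tau$, we see that the policy costs at most $Q(y,\nu)+CN^{-1/2}$.

For the lower bound we may assume that $\phi$ is bounded. Indeed, the truncation used above lowers $Q_N$ and, for large $M$, leaves $Q$ unchanged on $[-R,R]$. Let $K=[-R-1,R+1]$ and $\psi=\delta\operatorname{dist}(\cdot,K)$. We claim that for small $\delta>0$,
$$\lambda\psi(y+v_\nu)-\psi(y)\le A(y,\nu)\qquad\text{for all }y\in\mathbb R,\ \nu=\pm .$$
The left side is nonpositive if $|y|\le1$, if $\nu y<0$, or if $\operatorname{dist}(y,K)\ge1/(1-\lambda)$. In the remaining cases it is at most $\delta$, while $A\ge c$ by (3.1). This proves the claim.

It follows that $W=(\widetilde U-\psi)^+$ satisfies $W(y)\le g_\nu(y)+\lambda W(y+v_\nu)$. The function $W$ is Lipschitz, has compact support, and equals $\widetilde U$ on $K$. Regard it also as a function of $z$, vanishing outside $\Omega$. The estimate (3.5) on one stage gives, uniformly for $y\in K\cup\operatorname{supp}W$,
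$$\mathbf E_z^\nu\Big[\int_0^1\phi(z^N(t))\,dt+\lambda W(z^N(1))\Big]\ge g_\nu(y)+\lambda W(y+v_\nu)-CN^{-1/2}.\tag{3.6}$$
Thus the left side is at least $W(z)-CN^{-1/2}$. This last bound is trivial outside the support of $W$. Iterating it yields $U_N\ge W-CN^{-1/2}/(1-\lambda)$ on $\mathbb X_N$. A second application of (3.6) completes the proof of (3.3).

Since $A_N(z,\nu)=(Q_N(z,\nu)-Q_N(z,-\nu))^+$, the bounds (3.4) follow from (3.1) and (3.3). ∎

### 3.3 Fluctuations around the optimal trajectory

The noise intensity in the coordinate $y$ is the positive function
$$a_\nu(y)=f(z)^{-2}\sum_l l^2\eta^\nu(z,l),\qquad z=\Phi^{-1}(y).$$
Its average along the optimal trajectory, displaced by $\xi$, is
$$\sigma^2(\xi)=\lim_{m\to\infty}\frac1m\int_t^{t+m}a_{\nu^*(s)}(\tilde y(s)+\xi)\,ds.\tag{3.7}$$
The limit exists uniformly in $t\ge0$. For rational $\rho$ this follows from eventual periodicity. For irrational $\rho$ it follows from the uniform equidistribution of rotation orbits, applied to a piecewise continuous function. In that case
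$$\sigma^2(\xi)=\int_{\rho-1}^{\rho}\int_0^1a_{\pi(y)}(y+v_{\pi(y)}s+\xi)\,ds\,dy .$$
The averages in (3.7) are locally Lipschitz in $\xi$, uniformly in $t$ and $m$. So the convergence is locally uniform in $\xi$, and $\sigma$ is positive and locally Lipschitz. Define
$$\Psi(\xi)=\int_0^\xi\frac{d\xi'}{\sigma(\xi')},\qquad d_j=|\Psi(-y_j)|,\qquad I_N=\min_{j\ge1}\Big(\beta j+\frac{Nd_j^2}{2j}\Big).\tag{3.8}$$

From now on $\mathbf P$ is the law of the process under $u^*$, started at $z_N$. Put
$$\xi(t)=\Phi(z^N(t))-\tilde y(t),\qquad\zeta(t)=\Psi(\xi(t)),\qquad r=\sup_j|y_j|+2,$$
$$\gamma(t)=\frac{a_{\nu^*(t)}(\tilde y(t)+\xi(t))}{\sigma^2(\xi(t))},\qquad\Gamma(t)=\int_0^t\gamma(s)\,ds .$$
Note that $\zeta(0)=O(1/N)$. As long as $|\xi|\le r$, the function $\gamma$ lies between two positive constants $\gamma_{\min}$ and $\gamma_{\max}$.

Given $\epsilon>0$, choose an integer $m$ so that the averages in (3.7), divided by $\sigma^2(\xi)$, are within $\epsilon/2$ of $1$ for all $t$ and $|\xi|\le r$. Then choose $\delta>0$ so that changing $\zeta$ by at most $\delta$ in this range changes $\gamma$ by at most $\epsilon/2$. Let
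$$\tau=\inf\big\{t:\ |\xi(t)|\ge r\ \text{ or }\ |\zeta(t)-\zeta(m\lfloor t/m\rfloor)|\ge\delta\big\}.$$
Freezing $\xi$ on each window $[km,(k+1)m)$ gives
$$|\Gamma(t)-t|\le\epsilon t+(1+\gamma_{\max})m,\qquad t\le\tau.\tag{3.9}$$

**Lemma 3.3.** *For every sufficiently small $\epsilon>0$ there is an integer $n$ with the following properties. The constants may depend on $\epsilon$.*

1. *With $T_j=(1+2\epsilon)(j+n)$, we have for all $j\ge1$ and $x\ge0$*
$$\mathbf P\Big(\sup_{t\le j\wedge\tau}|\zeta(t)|\ge x\Big)\le Ce^{-Nx^2/(2T_j)} .$$
2. *For all $j\ge1$, $\ \mathbf P(\tau\le j,\ |\xi(\tau)|<r)\le Cje^{-cN}$.*
3. *Fix $B>0$. Let $\nu=\pm$, $1\le j\le B\sqrt N$ and $0\le w\le r-2$, with $w=0$ if $j<n$. Then, uniformly in these parameters,*
$$\mathbf P\big(\tau>j,\ \nu\xi(j)\ge w+BN^{-1/2}\big)\ge c\exp\Big(-(1+30\epsilon)\frac{N\Psi(\nu w)^2}{2j}\Big).$$

*Proof.* We take $\epsilon\le\min(1/12,\gamma_{\min}/2)$ so small that
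$$(1+8\epsilon)|\Psi(\pm(r-2))|<|\Psi(\pm r)|.\tag{3.10}$$
The constants in the $O(\cdot)$ terms below do not depend on $\epsilon$. Let $\bar x=\max_{|\xi|\le r+1}|\Psi(\xi)|$.

Write $v=v_{\nu^*(t)}$ and $\eta_l=\eta^{\nu^*(t)}(z^N(t),l)$. Before $\tau$, the process $\zeta$ moves with velocity $-v/\sigma(\xi)$ between jumps. At rate $N\eta_l$ it jumps by $b_l/N$, where $b_l=l/(f(z)\sigma(\xi))+O(1/N)$. Hence
$$\sum_l\eta_lb_l=\frac v{\sigma(\xi)}+O(1/N),\qquad\sum_l\eta_lb_l^2=\gamma+O(1/N).$$
For $|p|\le1$ put
$$h_p=N\sum_l\eta_l(e^{pb_l}-1)-\frac{Npv}{\sigma(\xi)}=\frac{Np^2}2\big(\gamma+O(|p|)\big)+O(|p|),\tag{3.11}$$
$$Z_p(t)=\exp\Big(Np\,\big(\zeta(t\wedge\tau)-\zeta(0)\big)-\int_0^{t\wedge\tau}h_p\,ds\Big).$$
The process $Z_p$ is a martingale, bounded on bounded time intervals. It is the density of the law $\widehat{\mathbf P}$ under which the jump rates are multiplied by $e^{pb_l}$ until time $\tau$ [2].

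1\. We may assume $x\le\bar x$. Take $p=\pm x/T_j$, so that $|p|\le\bar x/n$ and $|p|j\le\bar x$. If $n$ is large, (3.9) and (3.11) give $\int_0^th_p\,ds\le Np^2T_j/2+C$ for $t\le j\wedge\tau$. On the event in question, one of the two martingales therefore reaches $\exp(Nx^2/(2T_j)-C)$. Doob's inequality gives the claim.

2\. On the window starting at $km$, apply Doob's inequality to $Z_{\pm p}(t)/Z_{\pm p}(km)$ with a fixed small $p>0$. A displacement of $\zeta$ by $\delta$ makes one of these at least $\exp(Np\delta-Cm(Np^2+1))\ge e^{cN}$. Now sum over the windows.

3\. Let $x=|\Psi(\nu w)|$. Since $\Psi$ is locally Lipschitz and increasing, it suffices to bound from below the probability that $\tau>j$ and $\nu\zeta(j)\ge x+B'N^{-1/2}$, for a suitable constant $B'$. Take
$$p=\nu\Big((1+4\epsilon)\frac xj+\frac M{\sqrt{Nj}}\Big),$$
where $M$ is a constant chosen below. Since $x=0$ for $j<n$, we have $|p|\le2\bar x/n+o(1)$.

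Under $\widehat{\mathbf P}$ the drift of $\zeta$ is $p\hat\gamma+O(1/N)$, where $\hat\gamma=\gamma+O(|p|)$. We take $n$ so large that:

- this $O(|p|)$ term, and the one added to $\gamma$ in (3.11), are at most $\epsilon$;
- $(1+\gamma_{\max})m\le\epsilon n$;
- $(1+\gamma_{\max})m|p|\le\delta/2$.

The martingale part of $\zeta(\cdot\wedge\tau)$ has variance $O(j/N)$ at time $j$. By Doob's inequality there are a constant $C_1$, independent of $M$, and an event $G$ with $\widehat{\mathbf P}(G)\ge1/2$, on which
$$\big|\nu\zeta(t)-|p|\widehat\Gamma(t)\big|\le C_1\sqrt{j/N}=o(1),\qquad t\le j\wedge\tau.\tag{3.12}$$
Here $\widehat\Gamma(t)=\int_0^t\hat\gamma\,ds$ and $\gamma_{\min}/2\le\hat\gamma\le1+\gamma_{\max}$. If $j\ge n$, then (3.9) also gives $|\widehat\Gamma(t)-t|\le3\epsilon j$.

On $G$, for $t\le j\wedge\tau$, we thus have $-o(1)\le\nu\zeta(t)\le(1+8\epsilon)x+o(1)$, and $\zeta$ oscillates by less than $\delta$ on each window. In view of (3.10), neither condition defining $\tau$ is met. So $\tau>j$ on $G$. Moreover, for large $M$,
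$$\nu\zeta(j)\ge(1+4\epsilon)(1-3\epsilon)x+\Big(\frac{\gamma_{\min}M}2-C_1\Big)\sqrt{j/N}\ge x+B'N^{-1/2}.$$

It remains to bound the density on $G$. If $j<n$, then $Np^2j=M^2$ and $\log Z_p(j)\le C$. If $j\ge n$, then (3.9), (3.11) and (3.12) give
$$\log Z_p(j)\le\Big(1+3\epsilon-\frac{1-3\epsilon}2\Big)Np^2j+C\sqrt{Np^2j}+C .$$
Since $\sqrt{Np^2j}=(1+4\epsilon)\sqrt{Nx^2/j}+M$, this is at most $(1+30\epsilon)Nx^2/(2j)+C$. The claim follows from $\mathbf P(G)=\widehat{\mathbf E}[\mathbf 1_G/Z_p(j)]$. ∎

### 3.4 The gap between open loop and feedback control

**Theorem 3.4.** *Suppose that Assumptions 1 and 2 hold and that $y_0\ne0$. Let $I_N$ be given by (3.8). Then $I_N=O(\sqrt N)$. For every $\epsilon\in(0,1)$ there is $C$ such that, for all large $N$,*
$$\frac{e^{-(1+\epsilon)I_N}}{C\sqrt N}\le\Delta_N\le J_N(z_N,u^*)-U_N(z_N)\le\frac{Ce^{-(1-\epsilon)I_N}}{\sqrt N}.\tag{3.13}$$

*Proof.* It suffices to consider small $\epsilon$ and to prove (3.13) with fixed multiples of $\epsilon$ in the exponents. We use Lemma 3.2 with $R=2r$.

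Let $d_*=\min(\Psi(r),-\Psi(-r))$. Since both controls recur with bounded gaps, there is an index $j=d_*\sqrt{N/(2\beta)}+O(1)$ with $d_j\le d_*$. Hence
$$I_N\le d_*\sqrt{2\beta N}+C.\tag{3.14}$$

*Upper bound.* By the definition of $A_N$,
$$\mathbf E\big[A_N(z^N(j),\nu_j^*);\,\tau>j\big]=\mathbf E\Big[\int_j^{j+1}\phi(z^N(t))\,dt+\lambda U_N(z^N(j+1))-U_N(z^N(j));\,\tau>j\Big].$$
Multiply by $\lambda^j$ and sum. The terms with $U_N$ telescope, and the final one is nonnegative. Together with (3.2), this gives
$$J_N(z_N,u^*)-U_N(z_N)\le\sum_{j\ge0}\lambda^j\,\mathbf E\big[A_N(z^N(j),\nu_j^*);\,\tau>j\big]+C\,\mathbf E\lambda^\tau.\tag{3.15}$$

The term $j=0$ vanishes by (3.4), because $y_0\ne0$. Let $j\ge1$. Since $\Psi$ is locally bi-Lipschitz, (3.4) shows that on $\{\tau>j\}$
$$A_N(z^N(j),\nu_j^*)\le C\big(\nu_j^*\xi(j)-|y_j|+LN^{-1/2}\big)^+\le C\big(|\zeta(j)|-d_j+L'N^{-1/2}\big)^+$$
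for some constant $L'$. Put $x_j=(d_j-L'N^{-1/2})^+$, so that $Nx_j^2\ge(1-\epsilon)Nd_j^2-C$. Integrating the tail bound of Lemma 3.3(1), we obtain
$$\mathbf E\big[A_N(z^N(j),\nu_j^*);\,\tau>j\big]\le C\sqrt{T_j/N}\,e^{-Nx_j^2/(2T_j)}\le C\sqrt{j/N}\,\exp\Big(-(1-3\epsilon)\frac{Nd_j^2}{2(j+n)}\Big).$$
If $j\ge n/\epsilon$ or $d_j=0$, the $j$-th term of (3.15) is therefore at most
$$C\sqrt{j/N}\;\lambda^{4\epsilon j}\,e^{-(1-4\epsilon)I_N}.$$
These bounds sum to $CN^{-1/2}e^{-(1-4\epsilon)I_N}$. The finitely many other terms are $O(e^{-cN})$, which is negligible by (3.14).

For the last term of (3.15), parts 1 and 2 of Lemma 3.3 give
$$\mathbf E\lambda^\tau\le\sum_{j\ge1}\lambda^{j-1}\mathbf P(\tau\le j)\le C\sum_{j\ge1}\lambda^j\Big(e^{-Nd_*^2/(2T_j)}+je^{-cN}\Big)\le Ce^{-(1-2\epsilon)d_*\sqrt{2\beta N}}.$$
Here we used $\beta i+Nd_*^2/(2i)\ge d_*\sqrt{2\beta N}$ with $i=j+n$. By (3.14), the right side is at most $CN^{-1/2}e^{-(1-4\epsilon)I_N}$.

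*Lower bound.* Let $j_N$ attain the minimum in (3.8). By (3.14), $j_N\le B\sqrt N$ for some constant $B\ge L$. Also by (3.14), $j_N<n$ is possible for large $N$ only if $y_{j_N}=0$.

Let $u=(\nu_j)\in\mathcal U_o$ be arbitrary. Let $i$ be the smaller of $j_N$ and the first stage at which $u$ differs from $u^*$. Up to time $i$, the process under $u$ has the law $\mathbf P$. Its cost from stage $i$ on is at least $Q_N(z^N(i),\nu_i)$. On the other hand, $U_N(z_N)$ is at most the cost of following $u$ until stage $i$ and acting optimally afterwards. Subtracting and using (3.4), we get
$$J_N(z_N,u)-U_N(z_N)\ge\lambda^i\,\mathbf EA_N(z^N(i),\nu_i)\ge\frac{\lambda^i}{\sqrt N}\,\mathbf P\big(\tau>i,\ \nu_i(y_i+\xi(i))\ge LN^{-1/2}\big).$$

Suppose that $\nu_i\ne\nu_i^*$, so that $\nu_iy_i=|y_i|$. For $i\ge1$ the probability is at least $c$, by Lemma 3.3(3) with $w=0$. For $i=0$ it equals $1$. Moreover $\lambda^i\ge\lambda^{j_N}\ge e^{-I_N}$.

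Otherwise $i=j_N$ and $\nu_iy_i=-|y_i|$. Lemma 3.3(3) with $w=|y_i|$ then bounds the right side from below by $cN^{-1/2}e^{-(1+30\epsilon)I_N}$. The constants do not depend on $u$, so we may take the infimum over $u$. ∎

**Remark 3.5.** On the scale of (3.13), one measurement does as well as full feedback. Follow $u^*$ until stage $j_N$ and measure $y=\Phi(z^N(j_N))$. If $|y|\le2r$ and $\nu^*_{j_N}y\ge L_1N^{-1/2}$, switch to the optimal open loop policy of the ODE from $y$. Otherwise continue with $u^*$.

By (3.1) and the proof of Lemma 3.2, a switch reduces the remaining cost by at least $N^{-1/2}$ when $L_1$ is large. By Lemma 3.3(3), the total gain over $u^*$ then satisfies the lower bound in (3.13).

## 4 Arithmetic of the decay rate

We now evaluate $I_N$. Write $\Lambda_N=\log(1/\Delta_N)$ and $\sigma_0=\sigma(0)$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$.

For irrational $\rho$, let $q_k$ be the denominators of its continued fraction convergents. They satisfy $\|q_k\rho\|<1/q_{k+1}$. The irrationality exponent of $\rho$ is
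$$\mu=1+\limsup_{k\to\infty}\frac{\log q_{k+1}}{\log q_k}\in[2,\infty].$$
It equals $2$ for almost every $\rho$. The ratio $F^+/F^-=\rho/(\rho-1)$ has the same exponent.

### 4.1 Rational and irrational ratios

**Lemma 4.1.** *If $\rho$ is irrational and $y_0\notin\mathbb Z+\rho\mathbb Z$, then*
$$I_N\sim\min_{j\ge1}\Big(\beta j+\frac{N\|y_0+j\rho\|^2}{2\sigma_0^2\,j}\Big).$$

*Proof.* Put $d_j'=\|y_0+j\rho\|/\sigma_0$. For each $\delta>0$, the indices with $|y_j|<\delta$ have bounded gaps. So both minima are $o(\sqrt N)$, by the argument for (3.14). They are at least $\sqrt{2\beta N}\,d_j$ and $\sqrt{2\beta N}\,d_j'$ at their respective minimizers. These distances therefore tend to zero. As they never vanish, the minimizers tend to infinity.

Along any sequence $j\to\infty$ on which $d_j$ or $d_j'$ tends to zero, we eventually have $|y_j|=\|y_0+j\rho\|$, and so $d_j/d_j'\to1$. Evaluating each expression at the minimizer of the other proves the lemma. ∎

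**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold and that $y_0\ne0$.*

1. *If the optimal policy of the ODE is not unique, then $cN^{-1/2}\le\Delta_N\le CN^{-1/2}$. If it is unique, then $\Delta_N=o(N^{-1/2})$.*
2. *Let $\rho$ be rational with reduced denominator $q$. The optimal policy is unique if and only if $qy_0\notin\mathbb Z$. In that case*
$$\Lambda_N\sim d\sqrt{2\beta N},\qquad d=\liminf_{j\to\infty}d_j>0 .$$
3. *Let $\rho$ be irrational with exponent $\mu$. For almost every $z_0$ we have $\Lambda_N\sim I_N$ and*
$$\liminf_{N\to\infty}\frac{\log\Lambda_N}{\log N}=\frac14,\qquad\limsup_{N\to\infty}\frac{\log\Lambda_N}{\log N}=\frac12-\frac1{2\mu}.$$
4. *Let $\rho$ be irrational, and let $\epsilon_N\in(0,1)$ tend to $0$. For all $z_0$ in a dense $G_\delta$ subset of $\Omega$, the optimal policy is unique and $\Delta_N\ge\epsilon_NN^{-1/2}$ for infinitely many $N$.*

*Proof.* 1\. If $y_j=0$ for some $j\ge1$, then $I_N\le\beta j$. Otherwise $I_N\to\infty$. Apply Theorem 3.4.

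2\. The orbit eventually runs periodically through $(y_0+q^{-1}\mathbb Z)\cap[\rho-1,\rho)$, and all its points lie in $y_0+q^{-1}\mathbb Z$. This gives the criterion for uniqueness.

In the unique case, the finitely many transient stages contribute terms of order $N$ to the minimum in (3.8). All other terms are at least $d\sqrt{2\beta N}$. This value is attained up to $O(1)$, since $d_j=d$ at least once in every period. Theorem 3.4 gives the claim.

3\. We may assume $y_0\notin\mathbb Z+\rho\mathbb Z$. By Lemma 4.1, $I_N$ is within constant factors of
$$M_N=\min_{j\ge1}\big(j+N\|y_0+j\rho\|^2/j\big).$$
By the Borel–Cantelli lemma, for almost every $y_0$ and every $\epsilon>0$ there is $c$ such that $\|y_0+j\rho\|\ge cj^{-1-\epsilon}$ for all $j\ge1$. Hence $M_N\ge cN^{1/(4+2\epsilon)}$. The factor $N^{-1/2}$ in (3.13) is then negligible, so $\Lambda_N\sim I_N$, and the lower limit is at least $1/4$.

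Next, let $q=q_k$. Any $q$ consecutive points of the rotation orbit lie within $1/q$ of the points of a translate of $q^{-1}\mathbb Z/\mathbb Z$, one near each. So any $q$ consecutive indices contain one with $\|y_0+j\rho\|\le2/q$. Starting these indices at $\max(q,\lceil\sqrt N/q\rceil)$ gives
$$M_N\le C\big(q_k+\sqrt N/q_k\big)\qquad\text{for all }k\text{ and }N.\tag{4.1}$$
The choice $N=q_k^4$ shows that the lower limit equals $1/4$.

For the upper limit, suppose first that $\mu<\infty$, and let $\omega>\mu-1$. Choose $k$ with $q_k\le N^{1/4}<q_{k+1}$. Applying (4.1) with $k$ and with $k+1$ gives
$$M_N\le C\sqrt N/q_k,\qquad M_N\le Cq_{k+1}\le Cq_k^\omega .$$
Thus $M_N^{1+\omega}\le CN^{\omega/2}$, and the upper limit is at most $(\mu-1)/(2\mu)$. For $\mu=\infty$, the bound $1/2$ follows from (3.14).

Conversely, fix a subsequence of $k$ along which $\log q_{k+1}/\log q_k\to\mu-1$. By Weyl's theorem, the multiples of almost every real number by a given sequence of distinct integers are equidistributed modulo one [12, Chapter 1, Section 4]. So for almost every $y_0$, infinitely many $k$ in the subsequence satisfy $\|q_ky_0\|\ge1/4$. For such $k$ and $j\le q_{k+1}/8$,
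$$q_k\|y_0+j\rho\|\ge\|q_ky_0\|-j\|q_k\rho\|\ge1/8 .$$
Take $N=(q_kq_{k+1})^2$. For these $j$, the expression defining $M_N$ is at least $2\sqrt N\|y_0+j\rho\|\ge q_{k+1}/4$. For larger $j$ it exceeds $q_{k+1}/8$. Hence $M_N\ge q_{k+1}/8$. Since $\log q_{k+1}/\log N\to1/2-1/(2\mu)$, this proves part 3.

4\. Put $\ell_N=\sqrt{\log(1/\epsilon_N)}$. For each $n$, the set of $y_0$ such that $M_N<\ell_N$ for some $N\ge n$ is open. It contains the dense set $\{k-j\rho:k\in\mathbb Z,\ j\ge1\}$. Intersect these sets over $n$ and remove $\mathbb Z+\rho\mathbb Z$.

On the resulting dense $G_\delta$ set, the optimal policy is unique and $I_N\le C\ell_N$ infinitely often. For large $N$ of this kind, Theorem 3.4 gives $\sqrt N\Delta_N\ge ce^{-2C\ell_N}\ge e^{-\ell_N^2}=\epsilon_N$. ∎

### 4.2 A limit law for typical ratios

For typical parameters, Theorem 4.2 gives $\Lambda_N=N^{1/4+o(1)}$. We now describe the factor in front of $N^{1/4}$.

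Let $\mathcal X$ be the space of translates of planar lattices of covolume one. It carries a unique probability measure that is invariant under $\mathrm{SL}_2(\mathbb R)\ltimes\mathbb R^2$. Under this measure, the mean number of lattice points in a Borel set equals its area. Let $\mathcal F(x)$ be the probability that the lattice meets a given closed disc of diameter $x$. By translation invariance, the position of the disc is irrelevant.

**Theorem 4.3.** *There is a set of full Lebesgue measure in $(0,1)\times\mathbb R$ with the following property. If Assumptions 1 and 2 hold and $(\rho,y_0)$ belongs to this set, then the sequence*
$$X_N=\Big(\frac{2\sigma_0^2}{\beta^3N}\Big)^{1/4}\log\frac1{\Delta_N}$$
*satisfies*
$$\lim_{n\to\infty}\frac1{\log n}\sum_{N\le n}\frac1N\,\mathbf 1_{\{X_N\le x\}}=\mathcal F(x)\qquad\text{for all }x>0.\tag{4.2}$$
*In particular, $\liminf X_N=0$ and $\limsup X_N=\infty$.*

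*Proof.* For $\mathcal L\in\mathcal X$ put
$$\mathcal D(\mathcal L)=\inf\{s+w^2/s:\ (s,w)\in\mathcal L,\ s>0\}.$$
For $s>0$, the inequality $s+w^2/s\le x$ is equivalent to $(s-x/2)^2+w^2\le x^2/4$. It therefore describes a disc of diameter $x$.

If $\mathcal L$ has no point on the boundary circle, then $\mathcal D(\mathcal L)\le x$ holds exactly when $\mathcal L$ meets the disc, and this property is locally constant at $\mathcal L$. The lattices that meet the circle form a null set. Hence $\{\mathcal D\le x\}$ has measure $\mathcal F(x)$ and a null boundary, and $\mathcal F$ is continuous. This set and its complement both have nonempty interior, so $0<\mathcal F(x)<1$.

Define
$$G_t(s,w)=(e^{-t}s,e^tw),\qquad h_{\rho,y}(s,w)=(s,\,w+\rho s+y),\qquad\mathcal L_0=h_{\rho,y_0}\mathbb Z^2 .$$
Let $T=e^{t_N}=(N/(2\beta\sigma_0^2))^{1/4}$. The points of $G_{t_N}\mathcal L_0$ are $(j/T,\,T(y_0+j\rho+k))$ with $j,k\in\mathbb Z$. Therefore the minimum in Lemma 4.1 equals $\beta T\,\mathcal D(G_{t_N}\mathcal L_0)$.

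The proof of Theorem 4.2(3) gives $\Lambda_N\sim I_N$ under a Borel–Cantelli condition that involves only $(\rho,y_0)$. So for almost every pair,
$$X_N\sim\mathcal D(G_{t_N}\mathcal L_0).\tag{4.3}$$

The flow $G_t$ is mixing on $\mathcal X$ [11, Lemma 4.2]. By Birkhoff's theorem, the lattices whose forward orbit is equidistributed form a set $\mathcal X'$ of full measure. Let $P$ be the group generated by the flow and the maps $(s,w)\mapsto(s+bw+b',w)$. The conjugates of such a map by $G_t$ tend to the identity as $t\to\infty$. Hence $\mathcal X'$ is invariant under $P$.

The map $(g,\rho,y)\mapsto g\,h_{\rho,y}$ is a diffeomorphism from $P\times\mathbb R^2$ onto an open subset of $\mathrm{SL}_2(\mathbb R)\ltimes\mathbb R^2$. By Fubini's theorem, $\mathcal L_0\in\mathcal X'$ for almost every $(\rho,y_0)$. For such pairs,
$$\frac1t\int_0^t\mathbf 1_{\{\mathcal D(G_s\mathcal L_0)\le x\}}\,ds\to\mathcal F(x)\qquad\text{for all }x>0 .$$

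Finally, $t_{N+1}-t_N\sim1/(4N)$, and a time shift by $s$ changes $\mathcal D$ by a factor of at most $e^{3|s|}$. Together with (4.3) and the continuity of $\mathcal F$, this gives (4.2). The last assertion follows from $0<\mathcal F<1$. ∎

## 5 Example: the birth-death process

We return to the example of [18, Section 5.1], with $\phi(z)=|z-1|$, now with discounted cost on an infinite time-horizon. Let $z_c=\Phi^{-1}(0)$ be the threshold density and $\tilde z(t)$ the optimal ODE trajectory. Let $S$ be the long-time average of $(\kappa_b^{\nu^*(t)}+\kappa_d^{\nu^*(t)})/\tilde z(t)$. Then $\Phi(z)=\bar\kappa^{-1}\log(z/z_c)$ and $\sigma^2(\xi)=S\bar\kappa^{-2}e^{-\bar\kappa\xi}$, so (3.8) becomes
$$I_N=\min_{j\ge1}\Big[\beta j+\frac{2N}{Sj}\Big(\sqrt{z_c/\tilde z(j)}-1\Big)^2\Big].\tag{5.1}$$

**Rational ratio.** The second control set in [18] has the birth and death rates $(1,0.8)$ and $(0.8,1)$, so $\rho=1/2$. The threshold does not depend on $\beta$. It is the root $z_c\approx0.9933$ in $(e^{-0.2},1)$ of
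$$1.2+\log z_c=z_c\,(1+\sinh0.2).$$
From $z_0=1.2$, the optimal trajectory alternates between $1.2$ and $1.2e^{-0.2}\approx0.9825$, and $S=7.5(e^{0.2}-1)\approx1.66$. Theorem 4.2(2) gives
$$\log(1/\Delta_N)\sim c_0\sqrt{\beta N},\qquad c_0\approx0.012 .$$
The constant is small because the trajectory passes close to the threshold. For the sizes $N\le4000$ used in [18], the term $j=1$ in (5.1) shows that $I_N\le\beta+0.15$. So the exponent becomes large only for much larger systems.

**Irrational ratio.** The first control set in [18] has the rates $(1,\kappa)$ and $(0.8,1)$ with $\kappa=0.6$. For general $\kappa\in(0,1)$ we have $\rho=(1-\kappa)/(1.2-\kappa)$. For almost every initial density:

- $\kappa=0.6$ gives $\rho=2/3$, and $\log(1/\Delta_N)$ is of order $N^{1/2}$;
- $\kappa=(\sqrt5-1)/2\approx0.618$ gives a quadratic irrational $\rho$, so $\mu=2$ and $\log(1/\Delta_N)=N^{1/4+o(1)}$.

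For almost every $\kappa$ and initial density, the limit law (4.2) holds.

## 6 Conclusions and future directions

For one-species processes with two proportional drifts of opposite sign and a unimodal discounted cost, we have determined the value of feedback on the logarithmic scale, for every initial state other than the threshold. It is never exponentially small in $N$. Its size is set by the close returns of a circle rotation to the threshold, and hence by the arithmetic of the ratio of the drifts. For irrational ratios, uniqueness of the optimal ODE policy implies $\Delta_N=o(N^{-1/2})$ and no better rate.

Several questions remain open. Firstly, an asymptotic equivalent of $\Delta_N$ itself would require a finer description of $A_N$ within distance $N^{-1/2}$ of the threshold. Secondly, the proportionality of the drifts is essential to our proofs, because it makes the two flows commute. Without it, perturbations can contract or expand, and we expect different rates. Thirdly, with several species and commuting flows the optimal dynamics is a piecewise translation in higher dimension. It would be interesting to know whether the exponent $1/4$ is still typical there.

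## Appendix A. A technical lemma

The following lemma was used to define the threshold and in the proof of Proposition 3.1.

**Lemma A.1.** *The function $D$ in (2.1) is $C^1$ and has exactly one zero $\theta$. It is negative to the left of $\theta$ and positive to the right, and $D'(\theta)>0$.*

*Proof.* Since $\chi$ is locally Lipschitz,
$$D(y)=\int_0^1\!\int_{v_-s}^{v_+s}\chi'(y+w)\,dw\,ds+\lambda\int_0^1\!\int_{v_-+v_+s}^{v_++v_-s}\chi'(y+w)\,dw\,ds=\int_{v_-}^{v_+}\chi'(y+w)\,k(w)\,dw .$$
Here $k=k_0+\lambda k_1$, where $k_0$ and $k_1$ are the tent functions of height one on $[v_-,v_+]$ with peaks at $0$ and at $v_++v_-$. The function $k$ is concave and positive inside this interval and vanishes at its ends. Hence $D\in C^1$, with
$$D'(y)=-\int_{v_-}^{v_+}\chi'(y+w)\,k'(w)\,dw .$$

Let $y^*=\Phi(z^*)$. By Assumption 2, $D(y)<0$ if $y+v_+\le y^*$, and $D(y)>0$ if $y+v_-\ge y^*$. So $D$ has a zero, and every zero $y$ satisfies $w^*:=y^*-y\in(v_-,v_+)$. Let $\alpha$ be the right derivative of $\log k$ at $w^*$. Then
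$$D'(y)=D'(y)+\alpha D(y)=\int_{v_-}^{v_+}\chi'(y+w)\Big(\alpha-\frac{k'(w)}{k(w)}\Big)k(w)\,dw .$$
The function $k'/k$ is non-increasing. So the first two factors of the integrand are both nonpositive for $w<w^*$ and both nonnegative for $w>w^*$. Near $v_+$ the second factor is strictly positive, and $\chi'$ does not vanish almost everywhere on any interval. Thus $D'(y)>0$ at every zero of $D$, and there can be only one. ∎
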